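# Weighted Dependent Rounding and Per-User Guarantees on Unrelated Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop a dependent rounding scheme for fractional assignments whose edges have sizes. We apply it to scheduling on unrelated parallel machines when jobs may be rejected. With OPT denoting the optimal makespan for scheduling all jobs, we obtain polynomial-time algorithms that schedule every individual job:

- with probability at least $p$, within makespan $2p\cdot\mathrm{OPT}$, for every $p\ge 3/4$;
- with probability at least $2/(4-\lambda)$, within makespan $\lambda\cdot\mathrm{OPT}$, for $5/3\le\lambda<2$, which is best possible relative to the linear program we round; and
- with probability $1-o(\delta)$, within makespan $(2-\delta)\cdot\mathrm{OPT}$, as the constant $\delta$ tends to zero.

The first result proves a conjecture of Gandhi, Khuller, Parthasarathy and Srinivasan in the range $p\ge3/4$. At makespan $\frac32\mathrm{OPT}$, it replaces the previous average guarantee of $0.6533$ by a guarantee of $3/4$ for each job. The conjecture remains open for $p$ between roughly $1-1/e$ and $3/4$.

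## 1 Introduction

Dependent rounding [9] rounds a fractional vector on the edges of a bipartite graph, keeping every marginal exact and changing every degree by less than one. When edges have sizes, an error of one edge can double the load of a vertex. This is the factor 2 in the algorithm of Lenstra, Shmoys and Tardos [11] for unrelated parallel machines. A recent preprint [1] shows that, under a variant of the exponential-time hypothesis, no polynomial-time algorithm attains a smaller constant. We study how much of this factor can be saved by giving each job a small chance of being rejected.

Call a pair $(p,\lambda)$ *achievable* if a randomized polynomial-time algorithm produces a partial schedule in which every job appears with probability at least $p$, and whose makespan is always at most $\lambda\cdot\mathrm{OPT}$. Here OPT is the optimal makespan for scheduling all the jobs, and all parameters are rational.

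The pairs $(1,2)$ and $(1/2,1)$ are achievable [11, 3]. Gandhi, Khuller, Parthasarathy and Srinivasan [9] achieved $(1-e^{-q},1+q)$ for $0<q<1$. They conjectured that $(p,2p)$ is achievable for every $p\in[1/2,1]$.

Two further tradeoffs follow from known methods. Independent rounding of the configuration linear program (LP) gives $(1-1/e,1+\epsilon)$ [8], and Feige and Vondrák [6] improve $1-1/e$ by a tiny constant. Scaling a fractional schedule by $p$ before applying the rounding of Shmoys and Tardos [13] gives $(p,1+p)$. More recently, Davies, Guruswami and Ren [4] scheduled an expected $0.6533$ fraction of the jobs within $\frac32\mathrm{OPT}$, and asked about the tradeoff near $(1,2)$.

We start by describing our rounding scheme. We are given a bipartite graph of machines $i$ and jobs $j$. Each edge has a size $s_{ij}\in(0,1]$ and a value $x_{ij}\ge0$. A job is *big* on machine $i$ if $s_{ij}>1/2$, and *small* otherwise. The values satisfy

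$$\sum_i x_{ij}\le1\quad\forall j,\qquad\qquad \sum_j s_{ij}x_{ij}\le1\quad\forall i, \tag{1}$$

$$\sum_{j:\,s_{ij}>1/2}x_{ij}\le1\quad\forall i. \tag{2}$$

For $\lambda\in[3/2,2)$, define

$$p(\lambda)=\begin{cases}\lambda/2 & \text{if } 3/2\le\lambda<5/3,\\[2pt] 2/(4-\lambda) & \text{if } 5/3\le\lambda<2.\end{cases}$$

Note that $2/(4-\lambda)>\lambda/2$. With $p=p(\lambda)$, the scheme produces random variables $X_{ij}\in\{0,1\}$ having the following properties.

**(W1): Marginals.** For every edge, $p\,x_{ij}\le\Pr[X_{ij}=1]\le x_{ij}$.

**(W2): Assignment.** With probability one, $\sum_iX_{ij}\le1$ for every job $j$.

**(W3): Load.** With probability one, $\sum_js_{ij}X_{ij}\le\lambda$ for every machine $i$.

It follows that $(p(\lambda),\lambda)$ is achievable, which proves the conjecture for $p\ge3/4$ (Theorem 3.1). We do not settle it between roughly $1-1/e$ and $3/4$.

Constraint (2) is absent from the LP used in [9], and some such strengthening is necessary. The table shows the smallest rejection probability obtainable at makespan $2-\delta$ times the LP bound.

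| Relaxation | Rejection probability | Range |
|---|---|---|
| (1) | exactly $\delta/(1+\delta)$ | $0<\delta\le1$ |
| (1) and (2) | exactly $\delta/(2+\delta)$ | $0<\delta\le1/3$ |
| Configuration LP | $o(\delta)$, and $\Omega(\delta/\log(1/\delta))$ | $\delta\to0$ |

The conjecture asks for $\delta/2$. By the first row, no rounding measured against (1) alone can prove it for any $p$ strictly between $1/2$ and $1$. By the last row, its rejection probability can be beaten by any constant factor when $p$ is close enough to $1$.

The main difficulty is correlation. A rounding that preserves marginals may bring two unlikely jobs to a machine only together. The machine then overflows rarely, but from the viewpoint of these two jobs it overflows every time. We therefore preserve a machine's constraints exactly until at most four of its edges are fractional. At that point we can write down a rejection rule that works for every correlation the remaining rounding can create.

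**Organization of the paper.** Section 2 presents the scheme, and Section 3 applies it to scheduling. Section 4 uses a different argument for makespans close to $2\cdot\mathrm{OPT}$. Section 5 proves the lower bounds in the table. Section 6 discusses related techniques and open problems.

## 2 Weighted Dependent Rounding

Fix $\lambda\in[3/2,2)$ and $p=p(\lambda)$, and write

$$\delta=2-\lambda,\qquad \gamma=\lambda-1=1-\delta,\qquad r=(1-p)/p .$$

Thus $\gamma\ge1/2$, $pr=1-p$ and $p(1+r)=1$. We use only three facts about $r$:

**(R1)** $\delta/2\le r\le1/2$.

**(R2)** $r(1+\delta)\ge2\delta-1/2$.

**(R3)** Either $r\ge2\delta-1/2$, or $3r+2r^2\ge2\delta$.

If $\delta\le1/3$, then $r=\delta/2\ge2\delta-1/2$, and all three hold. If $1/3<\delta\le1/2$, then $r=\delta/(2-\delta)$, so (R1) holds. In this range (R2) is equivalent to $(1-2\delta)(2-3\delta)\ge0$, and the second alternative of (R3) is equivalent to $2\delta^2-7\delta+2\le0$. Both are true.

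### 2.1 The scheme

We maintain values $y$, initially equal to $x$. A job may have *dummy* edges, which belong to no machine and stand for rejection. We add these so that the values at each job sum to exactly one. As in [9], an edge is *floating* if its value lies in $(0,1)$, and an edge that stops floating never changes again. A job *arrives* at a machine if an edge between them ends with value 1. The machine *overflows* if the arriving jobs have total size above $\lambda$.

Each machine is *strict*, *relaxed* or *closed*. All start strict, and a machine that is not closed is called *open*. An open machine always has load $\sum_js_{ij}y_{ij}\le1$. A strict machine also satisfies (2). It is *tight* if (2) holds with equality and some big edge is floating. A relaxed machine satisfies at least one of the following in place of (2):

**(S1)** No two of its jobs with positive value have total size above $\lambda$.

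**(S2)** Its small jobs of value 1 have total size at least $\delta-r$.

Each of these conditions remains true once it holds.

To *close* a machine, we do three things.

1. We may split its floating edges into parallel copies, and move part of their value to dummy edges.
2. We partition its floating edges into *bundles*. Each dummy edge is a bundle by itself.
3. We fix a randomized *trimming rule*, which decides which arriving jobs to discard.

Consider any random rounding of the machine's edges that has the correct marginals, and in which the number of ones in each bundle is the floor or the ceiling of the bundle's total value. The closing is *valid* if, for every such rounding, the trimmed load is always at most $\lambda$, and every job $j$ arrives and is kept with probability at least $p\,y_{ij}$. Here $y_{ij}$ is the value just before closing.

The scheme preserves the following linear forms in the floating edges:

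- the total value at each job that has a floating edge;
- the load of each open machine;
- the total big value of each tight machine; and
- the total value of each bundle with at least two floating edges.

While an open machine or a floating edge remains, we execute the first applicable step below.

**Step 1.** If an open machine has at most one floating edge, close it by Lemma 2.2.

**Step 2.** If a tight machine has at most four floating edges, relax it or close it by Lemma 2.4.

**Step 3.** Suppose a nonzero vector $z$, supported on the floating edges, is annihilated by all the preserved forms. Let $\alpha,\alpha'>0$ be maximal such that $y+\alpha z$ and $y-\alpha' z$ have entries in $[0,1]$ and satisfy (2) on the strict machines. Move to the first point with probability $\alpha'/(\alpha+\alpha')$, and to the second otherwise.

**Step 4.** Close an open machine that has exactly two floating edges, by Lemma 2.3.

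At the end, each machine applies its trimming rule using fresh randomness. We set $X_{ij}=1$ if $j$ arrives at $i$ and is kept.

**Lemma 2.1** *Some step always applies.*

**Proof:** Suppose Steps 1 and 2 do not apply, and let $F\ge1$ be the number of floating edges. A job with a floating edge has at least two, so the jobs contribute at most $F/2$ forms. A tight machine has two forms and at least five floating edges. Every other open machine, and every bundle that contributes a form, has one form and at least two floating edges.

There are thus at most $F$ forms, and fewer than $F$ if some open machine has three or more floating edges. In the latter case Step 3 applies. Otherwise, if an open machine remains, Step 3 or Step 4 applies.

Finally, suppose all machines are closed. If there are exactly $F$ forms, then every floating edge lies in one job form and one bundle form. The job forms and the bundle forms then have the same sum. So the rank is below $F$ in any case, and Step 3 applies. □

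### 2.2 Machines with one or two floating edges

For the machine under consideration, let $I$ be the set of jobs of value 1, and let $\iota$ be their total size.

**Lemma 2.2** *Suppose a machine has load at most 1, has at most one floating edge, and satisfies (2), (S1) or (S2). Then it has a valid closing.*

**Proof:** If no edge is floating, keep everything. Otherwise let the floating job $b$ have size $\beta$ and value $\xi$, so that $\iota+\xi\beta\le1$. Its edge is the only bundle. Put $c=\lambda-\beta\ge1/2$. If $\iota\le c$, there is no overflow, so assume $\iota>c$.

When $b$ arrives, we discard it with probability $1-p$. With probability $p$ we keep it, and cut $I$ down to size at most $c$ as described below. It suffices to show that each job of $I$ is discarded with probability at most $pr$.

**Case 1: some $h\in I$ has size above $c$.** The sizes of $h$ and $b$ sum to more than $\lambda\ge3/2$, so both are big. This rules out (2) and (S1), and hence (S2) holds. Therefore

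$$\xi\beta<1-c-(\delta-r)=\beta-(1-r),$$

which gives $\xi<r$ because $\beta\le1$. We discard only $h$. The rest of $I$ has size below $1-c\le c$, and $h$ is lost with probability $p\xi\le pr$.

**Case 2: every job of $I$ has size at most $c$.** Partition $I$ into the fewest parts of total size at most $c$ each, say $k\ge2$ parts. Any two parts together exceed $c$. So $1\ge\iota>kc/2$, and $k\le3$. We keep one part, chosen uniformly at random. A job of $I$ is then lost with probability $p\xi(1-1/k)$.

If $k=2$, then $\xi\beta<1-c=\beta-\gamma$, so $\xi<\delta$. If $k=3$, then $\frac23\xi\beta<\frac23-c=\beta-\gamma-\frac13$, so $\frac23\xi<\delta-\frac13\le\delta/2$. In both cases $\xi(1-1/k)\le\delta/2\le r$. □

**Lemma 2.3** *An open machine with exactly two floating edges has a valid closing.*

**Proof:** Put the two floating jobs $a,b$ in one bundle. This determines the law $\nu$ of the subset of $\{a,b\}$ that arrives. It is the unique law with the given marginals under which $\emptyset$ or $\{a,b\}$ has probability zero.

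Suppose first that neither (S1) nor (S2) holds. Then the machine is strict and has two big jobs of positive value. By (2), these are $a$ and $b$, at most one of them arrives, and all jobs of $I$ are small. Also $\iota<\delta-r\le1/2$. Hence there is no overflow.

Now suppose (S1) or (S2) holds. Move the two values in opposite directions, keeping the load fixed, until one of them becomes integral. The two ways of doing this express the current point as a convex combination of two points covered by Lemma 2.2. Imagine choosing one of these points with the corresponding probability and then rounding it. Let $\mu$ be the resulting law of the arriving subset $S\subseteq\{a,b\}$. Let $\tau_S$ be the law of the set kept by Lemma 2.2, conditional on $S$. Under $\mu$, the rules $\tau_S$ give the required guarantee.

Let $t=\min\{\mu(\emptyset),\mu(\{a,b\})\}$. We obtain $\nu$ from $\mu$ by removing mass $t$ from each of $\emptyset$ and $\{a,b\}$, and adding mass $t$ to each of $\{a\}$ and $\{b\}$. If $t=0$, we are done.

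Otherwise one of the two jobs, say $b$, has value 1 at one of the two points. So $I\cup\{b\}$ has size at most 1. On the added mass of $\{b\}$, keep everything. On the added mass of $\{a\}$, sample from $\tau_{\{a,b\}}$ and omit $b$. On all other mass, use $\tau_S$. No job's probability of being kept decreases. □

### 2.3 Tight machines

**Lemma 2.4** *A tight machine with at most four floating edges either satisfies (S1) or (S2), and so can be relaxed, or has a valid closing.*

**Proof:** Assume that (S1) and (S2) both fail. By tightness, at least two big edges are floating and all jobs of $I$ are small. So at most two small edges are floating, and $\iota<\delta-r$. Let $\Xi$ be the total value of the floating small edges. Let $\ell$ be the fractional load of all small jobs, including $I$. The big jobs contribute load above $1/2$, so $\iota\le\ell<1/2$. We use one of two closings.

*The thinned closing.* Multiply each floating value by $p$, moving the remainder to a dummy edge. Lay the floating edges end to end in nonincreasing order of size, and cut at the integers to form bundles. Since $p(1+r)=1$, the first bundle holds the big edges and the first $r$ units of the original small value. The second holds the next $1+r$ units. On overflow, discard $I$. This closing is valid if

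**(T1)** $\Xi\le1+2r$, and

**(T2)** the floating small jobs of size above $\gamma-\iota$ have total value at most $2r$.

Indeed, by (T1) there are at most two bundles, so discarding $I$ leaves load at most $3/2$. A floating job arrives with probability $p\,y_{ij}$ and is never discarded. Overflow requires the second bundle to deliver a job of size above $\gamma-\iota$. By (T2), this has probability at most $pr=1-p$.

*The two-bundle closing.* Put the floating big edges in one bundle and the floating small edges in another. Exactly one big job arrives. Two floating small jobs can both arrive only if $\Xi>1$, and then the smaller one together with $I$ has size at most $\ell$. Hence

$$\text{the arriving small jobs, including } I, \text{ have total size at most } \ell+1/2. \tag{3}$$

On overflow, we discard the big job with probability $1-p$, which suffices by (3). With probability $p$ we discard some small jobs instead, as specified below. The guarantee for the big jobs is thus automatic.

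**Case 1: at most one small edge is floating.** Let it have size $s$ and value $\xi$, with $s=\xi=0$ if there is none. Put $w=s+\iota$. If $\xi\le2r$ or $w\le\gamma$, the thinned closing is valid.

So assume $\xi>2r$ and $w>\gamma$. Then $\gamma-1/2<\iota<\delta-r$, which gives $r<2\delta-1/2$. By (R3), $3r+2r^2\ge2\delta$.

Let $Y\le1$ be the total value of the big jobs of size above $\lambda-w$. We have $\ell\ge\iota+2rs=w-(1-2r)s\ge w-\frac12+r$. The load constraint therefore gives

$$1\;\ge\;\tfrac12+Y\left(\lambda-w-\tfrac12\right)+\left(w-\tfrac12+r\right)\;\ge\;\tfrac Y2+\gamma+r .$$

The second inequality holds because, for fixed $Y$, the middle expression is nondecreasing in $w$. Hence

$$Y\le2(\delta-r)\le r(1+2r)\le r(1+\xi).$$

Use the two-bundle closing. Overflow requires both the floating small job and a big job counted in $Y$, so it has probability at most $Y$. When small jobs are to be discarded, discard the floating one with probability $\xi/(1+\xi)$, and discard $I$ otherwise. Either choice leaves load at most $3/2$. The floating job is lost with probability at most $pY\xi/(1+\xi)\le pr\xi$. The set $I$ is lost with probability at most $pY/(1+\xi)\le pr$. So the closing is valid.

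**Case 2: two small edges are floating.** There are then exactly two big jobs of positive value. Let their sizes be $h_1\ge h_2$ and their values be $v$ and $1-v$. Since (S1) fails, $h_1+h_2>\lambda$, and so $h_2>\gamma$.

*Case 2a: $v\le r$.* Use the two-bundle closing. Since $\ell\le1-h_2$, (3) shows that the load is at most $3/2$ when the second big job arrives. So overflow has probability at most $r$.

When small jobs are to be discarded, discard $I$. If both floating small jobs have arrived, also discard one of them, chosen with probability proportional to its value. The remaining load is at most $3/2$, and $I$ is lost with probability at most $pr$. A floating small job of value $\xi$ can be lost only if $\Xi>1$, and then with probability at most $pr\xi/\Xi\le pr\xi$.

*Case 2b: $v>r$.* The big jobs contribute load at least

$$rh_1+(1-r)h_2=r(h_1+h_2)+(1-2r)h_2>r\lambda+(1-2r)\gamma=\gamma+r\delta .$$

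Together with (R2), this gives

$$\ell<\delta(1-r)\le\gamma-\tfrac12+r. \tag{4}$$

Suppose $\Xi\le1+2r$. If (T2) failed, let $s$ be the least size among the jobs it counts. Then $\ell\ge\iota+2rs\ge(\iota+s)-\frac12+r>\gamma-\frac12+r$, contradicting (4). So the thinned closing is valid.

Suppose instead that $\Xi>1+2r$, and let $s\ge s'$ be the sizes of the floating small jobs. Their fractional load is at least $s'+(\Xi-1)s$. Hence

$$\ell\ge\iota+s'+2rs\ge(\iota+s+s')-\tfrac12+r.$$

By (4), $\iota+s+s'<\gamma$. The two-bundle closing then never overflows. □

### 2.4 The rounding theorem

Each move in Step 3 stops an edge from floating or makes a machine tight. A machine becomes tight, relaxed and closed at most once each, and a closing creates only a constant number of edges. So the number of steps is polynomial. The direction $z$ can be taken to be an integer vector of polynomial bit length, since the preserved forms have coefficients $0$, $1$ or $s_{ij}$. Each step then adds polynomially many bits to a common denominator of $y$.

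Every move has mean zero. Hence, just before machine $i$ is closed, $\mathbf E[y_{ij}]=x_{ij}$. Conditional on the history up to the closing, the machine's edges are rounded with the correct marginals. A bundle keeps its total value until at most one of its edges is floating, so it ends at the floor or the ceiling of that total.

Validity of the closing now gives (W3) and the lower bound in (W1). The upper bound holds because closing and trimming never increase a job's probability on a machine. Property (W2) holds because the values at each job always sum to one. We have proved:

**Theorem 2.5** *Let $3/2\le\lambda<2$, and let $x$ satisfy (1) and (2). The scheme runs in polynomial time and guarantees (W1), (W2) and (W3) with $p=p(\lambda)$.*

A simpler version of the scheme applies when (2) is not available.

**Proposition 2.6** *Let $1\le\lambda<2$, and let $x$ satisfy (1). Then (W1), (W2) and (W3) can be guaranteed in polynomial time with $p=1/(3-\lambda)$.*

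**Proof:** Here $r=\delta$. Impose only the load constraint on open machines, and omit Step 2. In the setting of Lemma 2.2, the possibility of overflow implies $\xi\beta<\beta-\gamma$, so $\xi<\delta=r$. On overflow, keep only $b$ with probability $p$, and only $I$ otherwise. This is a valid closing. The argument with $\mu$ and $\nu$ in Lemma 2.3 extends it to two floating edges, and the rest of the analysis is unchanged. □

## 3 Scheduling with Per-User Guarantees

Let job $j$ have positive integer processing time $t_{ij}$ on machine $i$. For a target $T$, keep the edges with $t_{ij}\le T$ and put $s_{ij}=t_{ij}/T$. Let LP$(T)$ consist of (1) and (2), with equality at every job.

A schedule of makespan $T$ puts at most one big job on each machine, so LP(OPT) is feasible. Feasibility is monotone in $T$. Binary search therefore finds an integer $T\le\mathrm{OPT}$ and a solution $x$ of LP$(T)$. We round $x$ by Theorem 2.5 and sum (W1) over the machines.

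**Theorem 3.1** *The pair $(p(\lambda),\lambda)$ is achievable for every $\lambda\in[3/2,2)$. Consequently, together with [11] for $p=1$, the pair $(p,2p)$ is achievable for every $p\in[3/4,1]$.*

Since (W1) holds edge by edge, it also handles profits that depend on the machine. In the maximum generalized assignment problem, machines have capacities, edges have sizes and nonnegative profits, and jobs may be left out. Delete the edges that exceed their machine's capacity, and scale each capacity to 1. Then maximize profit subject to (1) and (2), and round.

**Corollary 3.2** *For $\lambda\in[3/2,2)$, one can find in polynomial time an assignment whose loads are at most $\lambda$ times the capacities, and whose expected profit is at least $p(\lambda)$ times the optimum for the original capacities.*

## 4 Makespan Close to Twice the Optimum

A *configuration* of a machine is a set of jobs whose total processing time on it is at most $T$. The configuration LP asks for a distribution over configurations on each machine, with marginals $x_{ij}$ satisfying $\sum_ix_{ij}=1$ for every job. For fixed $\epsilon>0$, one can find in polynomial time a target $T\le(1+\epsilon)\mathrm{OPT}$ and a feasible solution for it [2, 14]. We use this to prove the following.

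**Theorem 4.1** *For every integer $k\ge1$ there is a $\delta_k>0$ such that $(1-\delta/k,\;2-\delta)$ is achievable for every fixed $\delta\in(0,\delta_k]$.*

The proof uses compactness and does not give an explicit $\delta_k$.

### 4.1 Critical machines

Scale so that $T=1$, and let $\delta\le1/4$. The marginals $x$ satisfy (1) and (2). Call a job *huge* on a machine if its size there exceeds $1-\delta$.

We form slots as in [13]. On each machine, lay the values $x_{ij}$ end to end in nonincreasing order of size. For $t=0,1,\dots$, slot $t$ is the interval $[t,t+1)$. A job is adjacent to the slots that it overlaps in positive length. Thus $x$ gives a fractional matching of all the jobs to slots. The slots with $t\ge1$ are the *tail slots*.

Fix a machine $i$. Let $\sigma_t$ be the largest size of a job adjacent to slot $t$, or $0$ if there is none. Let $v$ be the total value of the huge jobs. By (2), all big jobs lie in slot 0, so $\sigma_1\le1/2$. If slot $t\ge1$ is nonempty, then slot $t-1$ is filled by jobs of size at least $\sigma_t$. So for every nondecreasing function $u$ with $u(0)=0$,

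$$\sum_jx_{ij}\,u(s_{ij})\;\ge\;\sum_{t\ge1}u(\sigma_t)+v\,\big(u(1-\delta)-u(\sigma_1)\big). \tag{5}$$

Taking $u(s)=s$ gives $\sum_{t\ge1}\sigma_t\le1-v/4$.

Call the machine *critical* if $v>0$ and $\sum_{t\ge1}\sigma_t>1-\delta$. A critical machine has $v\le4\delta$. Any other machine has load at most $2-\delta$ under every matching of jobs to slots.

**Lemma 4.2** *For every $k$ and all sufficiently small $\delta$, depending only on $k$, each critical machine has $k$ disjoint groups of tail slots, each with $\sum\sigma_t\ge\delta$. The groups can be found greedily.*

**Proof:** If $\sigma_k\ge\delta$, take slots $1,\dots,k$ as singletons. If $\sigma_k<\delta$ and $\sum_{t>k}\sigma_t\ge2k\delta$, greedily form $k$ groups with totals in $[\delta,2\delta)$. In the remaining case,

$$\sigma_1+\dots+\sigma_k>1-(2k+1)\delta .$$

Suppose this case occurs for a sequence of critical machines with $\delta\to0$. Pass to a subsequence on which $(\sigma_1,\dots,\sigma_k)$ converges to some $(c_1,\dots,c_k)$. Then $\sum_tc_t=1$.

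Let $V$ consist of the nonzero $c_t$ and the number 1. Only finitely many sums of elements of $V$, with repetition allowed, lie below 2. Hence there is an $\eta\in(0,1)$ such that none lies in $(1,1+\eta]$. Let $u(s)$ be the largest element of $V\cup\{0\}$ that is at most $(1+\eta)s$.

The sum of $u$ over a configuration is at most $1+\eta$, and therefore at most 1. So the left side of (5) is at most 1. Far enough along the sequence, we have $u(\sigma_t)\ge c_t$ for all $t\le k$, and $u(1-\delta)=1$. Also $u(\sigma_1)\le(1+\eta)/2<1$. Since $v>0$, the right side of (5) exceeds 1, a contradiction. □

### 4.2 Algorithm and analysis

When a critical machine receives a huge job, we delete one of its groups. The jobs in that group may be correlated with the huge job, so we rematch before deciding whom to reject.

**Lemma 4.3** *Let $k$ and $\delta$ be as in Lemma 4.2. Given job weights $w_j\ge0$ with total $W$, we can find in polynomial time a partial schedule of makespan at most $2-\delta$ whose rejected weight is at most $8\delta W/k$.*

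**Proof:** Let $N_0$ be a matching of jobs to the tail slots of all machines that maximizes the weight of the matched jobs. For a tail slot $e$, let $\omega(e)$ be the weight of its job in $N_0$, or $0$ if it has none. For each critical machine $i$, let $G_i$ be the one among its $k$ groups with the least total $\omega$. Then $\sum_i\omega(G_i)\le W/k$.

Give cost $\omega(G_i)$ to each edge that joins a huge job to slot 0 of a critical machine $i$, and cost zero to all other edges. The fractional matching costs at most $4\delta W/k$. So we can find an integral matching $N$ of all the jobs with at most this cost. Let $R$ be the union of the groups $G_i$ over the critical machines that receive a huge job in $N$. Then $\omega(R)\le4\delta W/k$. Any matching that avoids $R$ and agrees with $N$ on every slot 0 has makespan at most $2-\delta$.

For each $e\in R$ that is occupied in $N$, form a chain $j_1,j_2,\dots,j_q$ starting with its occupant. Continue as long as the slot $N_0(j_l)$ exists, lies outside $R$, and is occupied in $N$; its occupant is $j_{l+1}$. The successor map is injective, and it never returns a job whose $N$-slot is in $R$. So the chains are finite and disjoint.

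Move each job of a chain to its $N_0$-slot. Only the last job $j_q$ can fail to move, in which case we reject it. This happens in two ways.

- If $N_0(j_q)=e'\in R$, then $w_{j_q}=\omega(e')$. Charge $e'$.
- If $j_q$ is unmatched in $N_0$, modify $N_0$ by giving $j_1,\dots,j_q$ their $N$-slots and removing the $N_0$-occupant of $e$, if any. The result is a matching to tail slots. So the optimality of $N_0$ gives $w_{j_q}\le\omega(e)$. Charge $e$.

Each slot of $R$ is charged at most once in each way. The rejected weight is therefore at most $2\omega(R)\le8\delta W/k$. □

**Proof of Theorem 4.1:** Let there be $n$ jobs, and put $\varepsilon=8\delta/k$ and $Q=\lceil2\log_2(n+1)/\varepsilon\rceil$. Starting from unit weights, apply Lemma 4.3 a total of $Q$ times, doubling a job's weight whenever it is rejected. The final total weight is at most $n(1+\varepsilon)^Q$. So each job is rejected at most $\log_2n+1.5\,\varepsilon Q\le2\varepsilon Q$ times. A uniformly random one of the $Q$ schedules thus rejects each job with probability at most $16\delta/k$.

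Run this procedure with $2\delta$ in place of $\delta$, with $32k$ in place of $k$, and with $T\le(1+\delta/2)\mathrm{OPT}$. The rejection probability is at most $\delta/k$. The makespan is at most $(2-2\delta)(1+\delta/2)\mathrm{OPT}\le(2-\delta)\mathrm{OPT}$. □

## 5 Limits of the Three Relaxations

The following bounds concern roundings whose makespan is compared with the LP target. They hold even for the average guarantee over all jobs.

**Theorem 5.1** *Let $0<\delta\le1$ and $\epsilon>0$. In each case below there is an instance whose LP assigns every job fully at $T=1$, while every partial schedule of makespan at most $2-\delta$ rejects at least the stated fraction of the jobs.*

*(i) For (1), the fraction is $\delta/(1+\delta)-\epsilon$.*

*(ii) For (1) and (2), it is $\delta/(2+\delta)-\epsilon$.*

*(iii) For the configuration LP, it is $\delta/(4k+\delta)$, where $k=\lfloor\log_2(1/\delta)\rfloor+1$.*

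**Proof:** (i) Choose integers $h,m$ with $h/m$ slightly below $\delta$. There are $m$ machines, and $h$ common jobs of size 1 on every machine. Each machine also has a private job of size $1-h/m$. Spreading the common jobs evenly satisfies (1). Any two jobs on one machine have total size above $2-\delta$. So at least $h$ of the $m+h$ jobs are rejected.

(ii) Replace each private job by two private jobs of half its size. Now (2) holds as well, and no machine can take three jobs. So at least $h$ of the $2m+h$ jobs are rejected.

(iii) Note that $\delta/2\le2^{-k}<\delta$. Take $2^k$ main machines, and one common job of size 1 on each of them. Each main machine has its own $k$ pairs of jobs. The jobs of pair $l\in\{1,\dots,k\}$ have size $2^{-l}$ on it. Each pair also has its own auxiliary machine, on which both of its jobs have size 1.

In the LP solution, an auxiliary machine takes each of its two jobs with probability $1/2$. A main machine takes the common job alone with probability $2^{-k}$. For each $l$, with probability $2^{l-1-k}$, it takes both jobs of pair $l$ and one uniformly random job from each pair $l'<l$. These probabilities sum to 1, and every configuration has size 1. A job of pair $l$ is on its main machine with probability

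$$2^{l-1-k}+\tfrac12\left(1-2^{l-k}\right)=\tfrac12 .$$

So the configuration LP is feasible.

In a complete schedule of makespan below 2, each auxiliary machine takes at most one job. The main machine with the common job then has load at least $2-2^{-k}>2-\delta$. So some job must be rejected, and there are only $1+2k\,2^k\le1+4k/\delta$ jobs. □

Parts (i) and (ii) show that Proposition 2.6 is tight, and that Theorem 2.5 is tight for $\lambda\ge5/3$.

## 6 Discussion

The ingredients of our scheme have several predecessors. A load-preserving random step on a single machine is the weighted dependent rounding of [9], where different machines are rounded independently. Random moves that preserve job and machine constraints together, with constraints dropped once few edges are floating, are due to Kumar, Marathe, Parthasarathy and Srinivasan [10] and to Saha and Srinivasan [12]. Constraint (2) was used for graph balancing by Ebenlendr, Krčál and Sgall [5], and sorted slots come from [13]. What we add is the choice of which constraint to give up, together with trimming rules that protect each job under arbitrary correlation.

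The function $u$ in Lemma 4.2 is a dual feasible function in the sense used for bin packing [7]. The reweighting in Section 4.2 is the standard multiplicative-weights argument. Verschae and Wiese [14] showed that the configuration LP has integrality gap 2, and Theorem 5.1(iii) quantifies how well that gap withstands rejections.

We conclude with three open problems. The first is the rest of the $(p,2p)$ conjecture. Our method meets a specific obstacle below $\lambda=3/2$. Consider a machine with one job of size 1 and two of size $1/2$, each of value $1/2$. This point is a mixture of configurations, but avoiding overflow takes two constraints on only three edges. We do not know a valid closing for it with $p>2/3$.

The second is whether the pair $(2/(4-\lambda),\lambda)$ is achievable all the way down to $\lambda=3/2$, where it would give $4/5$.

The third is whether there is a constant $c>0$ such that $(1-\epsilon,2-c)$ is achievable for every fixed $\epsilon>0$. By Theorem 5.1(iii), this would require a lower bound on OPT stronger than the configuration LP.

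## References

[1] Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. Preprint, arXiv:2612.30711, 2026.

[2] Bansal, N., and Sviridenko, M. The Santa Claus problem. In *Proc. ACM Symposium on Theory of Computing* (2006).

[3] Chekuri, C., and Khanna, S. A PTAS for the multiple knapsack problem. In *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2000).

[4] Davies, S., Guruswami, V., and Ren, X. Scheduling problems with constrained rejections. Preprint, arXiv:2511.00184, 2025.

[5] Ebenlendr, T., Krčál, M., and Sgall, J. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica 68* (2014).

[6] Feige, U., and Vondrák, J. Approximation algorithms for allocation problems: improving the factor of $1-1/e$. In *Proc. IEEE Symposium on Foundations of Computer Science* (2006).

[7] Fekete, S. P., and Schepers, J. New classes of fast lower bounds for bin packing problems. *Mathematical Programming 91* (2001).

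[8] Fleischer, L., Goemans, M. X., Mirrokni, V. S., and Sviridenko, M. Tight approximation algorithms for maximum general assignment problems. In *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2006).

[9] Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. Dependent rounding and its applications to approximation algorithms. *J. ACM 53* (2006).

[10] Kumar, V. S. A., Marathe, M. V., Parthasarathy, S., and Srinivasan, A. A unified approach to scheduling on unrelated parallel machines. *J. ACM 56* (2009).

[11] Lenstra, J. K., Shmoys, D. B., and Tardos, É. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming 46* (1990).

[12] Saha, B., and Srinivasan, A. A new approximation technique for resource-allocation problems. *Random Structures & Algorithms 52* (2018).

[13] Shmoys, D. B., and Tardos, É. An approximation algorithm for the generalized assignment problem. *Mathematical Programming 62* (1993).

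[14] Verschae, J., and Wiese, A. On the configuration-LP for scheduling on unrelated machines. *Journal of Scheduling 17* (2014).
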